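# A Short Proof of the Spectral Concentration of Fisher Information under Dynamical Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information matrix (FIM) governs the local geometry of a neural network's parameter space. Hayase and Karakida showed that, for wide orthogonal networks near dynamical isometry, the limit spectrum of the dual conditional FIM has a heavy atom at its maximum, and that this maximum is asymptotically linear in the depth. Their proof applies, at every layer, a complex-analytic theorem on the atoms of free multiplicative convolutions. We give an elementary proof of the full statement, including the exact weight of the atom. We realize the limit spectrum by an operator built from $2\times2$ projections and write down its top eigenvector. The weight is the square of one coordinate of that vector.

## 1 Introduction

The step size with which a deep neural network can be trained is limited by the curvature of its parameter space, which the FIM measures. Dynamical isometry (Saxe et al., 2014; Pennington et al., 2018) keeps the input-output Jacobian well conditioned at any depth, so one might expect it to control this curvature too. Hayase and Karakida (2021, Theorem 4.3) proved that it does not. Close to exact isometry, most non-zero eigenvalues of the single-sample FIM gather at the top of the limit spectrum, at a value proportional to the depth $L$.

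The delicate part of their theorem is the exact weight of this atom. It equals $1-(L-1)(1-\alpha)$, where $\alpha$ is the fraction of active units in a layer. They obtain it by iterating a theorem of Belinschi (2003), whose proof rests on analytic subordination and the boundary behavior of analytic functions.

Our main result is a direct proof (Theorem 4.3). We realize the limit spectrum on the square-summable functions of words in $L-1$ letters, one letter per hidden layer, and then argue in three steps. First, projections do not increase norms, so the top eigenvectors are the vectors fixed by every layer. Second, these vectors form a line, spanned by a geometric function of word length. Third, the unit vector on this line gives mass $1-\alpha$ to the words beginning with any given letter. The mass left for the empty word is the weight of the atom.

These steps use only the spectral theorem and the convergence of a geometric series. No analytic transform, subordination function or von Neumann algebra is needed. The same argument covers layer-dependent parameters (Proposition 4.4).

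### 1.1 Related Works

**Fisher Information and Freeness.** The theorem, its setting and the recursion (2) are due to Hayase and Karakida (2021), and theirs is the only earlier proof that we know. Collins and Hayase (2021) later established the asymptotic freeness that the theorem assumes. We keep it as a hypothesis.

**Atoms of Free Convolutions.** Bercovici and Voiculescu (1998) determined the atoms of additive free convolutions, and Belinschi (2003) those of multiplicative ones. Arizmendi et al. (2021) recovered these results through ranks over the free skew field. Their theorem could replace Belinschi's in the original proof, but it too requires substantial machinery.

**Common Fixed Vectors of Projections.** The trace of an intersection of free projections is well known; see Dykema (1993). Our space of words is Voiculescu's free product of Hilbert spaces (Voiculescu et al., 1992). The vector in our second step is also known. It is the Hecke eigenvector of Raum and Skalski (2020), which goes back to the weighted $L^2$-cohomology of Coxeter groups (Davis et al., 2007). The closest work is Charlesworth and Jekel (2025, Theorem A). They solve for this vector in graph products of von Neumann algebras and evaluate its norm by the Cartier–Foata identity. Our contribution is to reduce the FIM theorem to this single vector, for all layers at once. In this case a count by first letters takes the place of the norm evaluation, and none of the results on atoms or intersections just cited is used.

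## 2 Preliminaries

### 2.1 Settings

**Spectral Distribution.** Let $\tau$ be a state on a unital $*$-algebra. A self-adjoint element $a$ has spectral distribution $\mu$ if $\tau(a^m)=\int t^m\mu(dt)$ for all $m\ge0$. Our distributions are compactly supported in $[0,\infty)$, hence determined by their moments. We write $\|\mu\|_\infty$ for the maximum of the support.

Let $A$ be a bounded self-adjoint operator on a Hilbert space, with the state $X\mapsto\langle X\Omega,\Omega\rangle$ given by a unit vector $\Omega$. By the spectral theorem, its distribution $\mu$ is supported in the spectrum of $A$, and

$$
\mu(\{\lambda\})=\|E_\lambda\Omega\|^2, \tag{1}
$$

where $E_\lambda$ is the orthogonal projection onto $\ker(\lambda-A)$.

**Network Architecture.** The network has $M\times M$ weight matrices $\theta=(W_1,\dots,W_L)$. Its activations $\varphi^\ell$ act entrywise, are continuous, and are differentiable outside a finite set. For an input $x^0\in\mathbb R^M$, put

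$$
h^\ell=W_\ell x^{\ell-1},\qquad x^\ell=\varphi^\ell(h^\ell),\qquad D_\ell=\frac{\partial x^\ell}{\partial h^\ell},\qquad \hat q_\ell=\frac{\|x^\ell\|^2}{M}.
$$

The output is $h^L$. Throughout, $n=L-1\ge1$ is the number of hidden layers.

**Dual Fisher Information Matrix.** Let $J_\ell=\partial h^\ell/\partial\theta$ and $H_\ell=M^{-1}J_\ell J_\ell^\top$. For the squared loss, the conditional FIM given $x^0$ is $J_L^\top J_L$. Its dual is $H_L$, which has the same non-zero eigenvalues up to the factor $M$.

### 2.2 Free Probability Theory

**Freeness.** An element $x$ is *centered* if $\tau(x)=0$. Unital subalgebras are *free* if $\tau(x_1\cdots x_k)=0$ whenever each $x_j$ is a centered element of one of them and neighboring factors come from different subalgebras. Elements are free if the algebras they generate are. We use two elementary consequences of this definition (Nica and Speicher, 2006, Lecture 5).

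- **(F1)** The joint moments of free elements are determined by their individual moments.
- **(F2)** Partition a family of subalgebras into groups. The family is free if and only if each group is free and the algebras generated by the groups are free.

**Asymptotic Freeness.** Families of random matrices are *asymptotically free* if their joint moments under the normalized trace converge almost surely to those of free families. As in the original proof, the passage to infinite width uses the following standard fact (Collins and Śniady, 2006).

- **(F3)** For independent Haar orthogonal matrices $O_1,\dots,O_L$, the pairs $(O_\ell,O_\ell^\top)$ are asymptotically free, and the limit of each $O_\ell$ is a unitary of trace zero.

## 3 Propagation on a Space of Words

### 3.1 Recursive Equations

We work under the standing hypotheses of Hayase and Karakida.

**Assumption 3.1.** The matrices $W_\ell/\sigma_\ell$ are independent and Haar orthogonal, for constants $\sigma_\ell>0$. Almost surely as $M\to\infty$:

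1. $\hat q_\ell\to q_\ell$, with $q_0>0$;
2. $D_\ell^2$ has limit spectral distribution $(1-\alpha_\ell)\delta_0+\alpha_\ell\delta_{\gamma_\ell}$, with $0<\alpha_\ell<1$ and $\gamma_\ell>0$;
3. the families $(D_\ell)_\ell$ and $(W_\ell,W_\ell^\top)_\ell$ are asymptotically free.

Differentiating $h^{\ell+1}=W_{\ell+1}x^\ell$ with respect to $W_{\ell+1}$ and to the earlier weights gives

$$
H_1=\hat q_0I,\qquad H_{\ell+1}=\hat q_\ell I+W_{\ell+1}D_\ell H_\ell D_\ell W_{\ell+1}^\top. \tag{2}
$$

Let $u_\ell$ and $d_\ell$ be the limits of $W_\ell/\sigma_\ell$ and $D_\ell$, in a $*$-algebra with tracial state $\tau$. After dividing by the ideal $\{x:\tau(x^*x)=0\}$, we may assume that $\tau$ is faithful. By (2), $H_\ell$ converges in moments to $a_\ell$, where

$$
a_1=q_0,\qquad a_{\ell+1}=q_\ell+\sigma_{\ell+1}^2\,u_{\ell+1}d_\ell a_\ell d_\ell u_{\ell+1}^*. \tag{3}
$$

The limit spectral distribution $\mu_\ell$ of $H_\ell$ is the distribution of $a_\ell$. The conjugation by $u_\ell$ makes $a_\ell$ free from $d_\ell$. This routine fact is also the starting point of the original proof, and Appendix A verifies it.

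### 3.2 An Explicit Model

A *word* is a finite string of letters from $\{1,\dots,n\}$ in which adjacent letters differ. Let $\mathcal W$ be the set of words, including the empty word $\varnothing$. Give $\ell^2(\mathcal W)$ its standard basis $(e_w)$ and the state $\omega(X)=\langle Xe_\varnothing,e_\varnothing\rangle$.

Fix a letter $i$. As $w$ runs over the words that do not begin with $i$, the pairs $\{w,iw\}$ partition $\mathcal W$. We call them the *$i$-pairs*. Let $P_i$ be the orthogonal projection which, in the plane of each $i$-pair, projects onto the line through

$$
\sqrt{\alpha_i}\,e_w+\sqrt{1-\alpha_i}\,e_{iw}. \tag{4}
$$

If $w$ does not begin with $i$, then $(P_i-\alpha_i)e_w=\sqrt{\alpha_i(1-\alpha_i)}\,e_{iw}$. Hence, for every non-empty word $i_1\cdots i_k$,

$$
(P_{i_1}-\alpha_{i_1})\cdots(P_{i_k}-\alpha_{i_k})\,e_\varnothing\in\mathbb C\,e_{i_1\cdots i_k},
$$

and this vector is orthogonal to $e_\varnothing$. The case $k=1$ gives $\omega(P_i)=\alpha_i$. The centered polynomials in $P_i$ are then the multiples of $P_i-\alpha_i$, so the general case says that $P_1,\dots,P_n$ are free.

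Put $c_\ell=\sigma_{\ell+1}^2\gamma_\ell$ and define

$$
A_1=q_0,\qquad A_{\ell+1}=q_\ell+c_\ell P_\ell A_\ell P_\ell. \tag{5}
$$

**Proposition 3.2.** For $1\le\ell\le L$, the spectral distribution of $A_\ell$ under $\omega$ is $\mu_\ell$.

*Proof.* This is clear for $\ell=1$. Suppose that it holds for some $\ell<L$. The element $p_\ell=d_\ell^2/\gamma_\ell$ has trace $\alpha_\ell$, and it is a projection because $\tau((p_\ell^2-p_\ell)^2)=0$. By (3) and the cyclicity of $\tau$, the element $a_{\ell+1}$ has the same moments as $q_\ell+c_\ell p_\ell a_\ell p_\ell$.

The pair $(p_\ell,a_\ell)$ is free. By (F2), so is $(P_\ell,A_\ell)$, since $A_\ell$ is a polynomial in $P_1,\dots,P_{\ell-1}$. The two pairs have the same individual moments, so (F1) shows that $a_{\ell+1}$ and $A_{\ell+1}$ have the same moments. ∎

## 4 Analysis under Approximate Dynamical Isometry

### 4.1 Assumptions

We now let the depth grow.

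**Assumption 4.1.** At each depth $L$, the parameters $q_\ell,\alpha_\ell,\gamma_\ell,\sigma_\ell$ take values $q,\alpha,\gamma,\sigma$ that do not depend on the layer. These values depend on $L$ and have finite limits as $L\to\infty$. We write $q_\infty=\lim q$ and $c=\sigma^2\gamma$.

**Assumption 4.2.** The limits

$$
\varepsilon_1=\lim_{L\to\infty}L(1-\alpha),\qquad \varepsilon_2=-\lim_{L\to\infty}L\log c
$$

exist in $\mathbb R$, and $\varepsilon_1<1$.

These are Assumptions 4.1 and 4.2 of Hayase and Karakida, except that we do not need their condition $|\varepsilon_2|<1$. In their theorem, our $\alpha$ and $q_\infty$ are written $\alpha_{L-1}$ and $q$.

### 4.2 Concentration at the Maximal Eigenvalue

If every $P_i$ were the identity, then $A_L$ would be the scalar

$$
\lambda=q\,(1+c+\dots+c^{L-1}).
$$

The idea is that all the $P_i$ do act as the identity on one line, and that this line carries the whole atom.

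**Theorem 4.3** (Hayase and Karakida, 2021). Under Assumptions 3.1, 4.1 and 4.2, for all sufficiently large $L$, the point $\|\mu_L\|_\infty$ is an atom of $\mu_L$ of weight $1-(L-1)(1-\alpha)$. Moreover,

$$
\lim_{L\to\infty}\frac{\|\mu_L\|_\infty}{L}=q_\infty\,\frac{1-e^{-\varepsilon_2}}{\varepsilon_2}.
$$

The right side is read as $q_\infty$ when $\varepsilon_2=0$, and it equals $q_\infty(1-\varepsilon_2/2)+O(\varepsilon_2^2)$ as $\varepsilon_2\to0$.

*Proof.* Since $\varepsilon_1<1$, we have $n(1-\alpha)<1$ for all large $L$. Fix such an $L$.

*Step 1: the top eigenspace.* Unrolling (5) gives

$$
\langle A_L\xi,\xi\rangle=q\left(\|\xi\|^2+c\|P_n\xi\|^2+c^2\|P_{n-1}P_n\xi\|^2+\dots+c^n\|P_1\cdots P_n\xi\|^2\right). \tag{6}
$$

Each norm is at most $\|\xi\|$, so $0\le A_L\le\lambda$. If $A_L\xi=\lambda\xi$, then each norm equals $\|\xi\|$. An orthogonal projection that preserves the norm of a vector fixes it. Hence $P_n\xi=\xi$, then $P_{n-1}\xi=\xi$, and so on. Conversely, if every $P_i$ fixes $\xi$, then (5) gives $A_L\xi=\lambda\xi$. Thus $\ker(\lambda-A_L)$ is the space of common fixed vectors of $P_1,\dots,P_n$.

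*Step 2: the eigenvector.* Put $r=(1-\alpha)/\alpha$. By (4), $P_i$ fixes $\xi$ if and only if

$$
\xi(iw)=\sqrt r\,\xi(w)\qquad\text{for every $i$-pair }\{w,iw\}. \tag{7}
$$

The functions satisfying (7) for all $i$ are the multiples of $w\mapsto r^{|w|/2}$, where $|w|$ is the length of $w$. There are $n(n-1)^{k-1}$ words of length $k\ge1$, and $n(1-\alpha)<1$ is equivalent to $(n-1)r<1$. So this function is square-summable, and $\ker(\lambda-A_L)$ is a line. Let $\xi$ be a unit vector on it.

*Step 3: the weight.* Regard $|\xi|^2$ as a probability distribution on words. By (7), the word $iw$ carries the fraction $1-\alpha$ of the mass of its $i$-pair. The $i$-pairs partition $\mathcal W$, so the words beginning with $i$ have total mass $1-\alpha$. Every non-empty word begins with exactly one of the $n$ letters. Proposition 3.2 and (1) therefore give

$$
\mu_L(\{\lambda\})=|\xi(\varnothing)|^2=1-n(1-\alpha)>0.
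$$

Since $A_L\le\lambda$, it follows that $\|\mu_L\|_\infty=\lambda$.

Finally, $L\log c\to-\varepsilon_2$ implies that $c^{\lfloor Lt\rfloor}\to e^{-\varepsilon_2t}$ uniformly for $t\in[0,1]$. Hence

$$
\frac{\lambda}{L}=q\int_0^1c^{\lfloor Lt\rfloor}\,dt\;\longrightarrow\;q_\infty\int_0^1e^{-\varepsilon_2t}\,dt.
$$

This is the asserted limit, and its expansion follows from that of the exponential. ∎

The proof also explains the form of the weight. The layers take their shares $1-\alpha$ from disjoint sets of words, so the losses add exactly.

### 4.3 Layer-Dependent Parameters

The argument does not depend on the layers being identical.

**Proposition 4.4.** Under Assumption 3.1 alone, define $\lambda_1=q_0$, $\lambda_{\ell+1}=q_\ell+c_\ell\lambda_\ell$ and $s=\sum_{i=1}^{n}(1-\alpha_i)$. Then

$$
\|\mu_L\|_\infty\le\lambda_L,\qquad \mu_L(\{\lambda_L\})=\max(1-s,0).
$$

The proof is in Appendix B. The case $s<1$ recovers Lemma D.2 of Hayase and Karakida. For $L=3$ the weight is $\max(\alpha_1+\alpha_2-1,0)$, in agreement with their explicit solution for two hidden layers.

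## 5 Conclusion

The concentration of the conditional FIM's spectrum comes from a single vector fixed by all layers of the model (5). Its eigenvalue is a geometric sum, which gives the linear growth in depth. Its coordinate at the empty word gives the weight of the atom.

Like the original theorem, the argument concerns one input, infinite width, and activations whose squared derivative takes the two values $0$ and $\gamma$ in the limit. It does not describe the rest of the spectrum.

## References

- O. Arizmendi, G. Cébron, R. Speicher and S. Yin. Universality of free random variables: atoms for non-commutative rational functions. arXiv:2107.11507, 2021.
- S. T. Belinschi. The atoms of the free multiplicative convolution of two probability distributions. *Integral Equations and Operator Theory* 46, 2003.
- H. Bercovici and D. Voiculescu. Regularity questions for free convolution. *Operator Theory: Advances and Applications* 104, 1998.
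- I. Charlesworth and D. Jekel. The atoms of graph product von Neumann algebras. arXiv:2506.09000, 2025.
- B. Collins and T. Hayase. Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case. arXiv:2103.13466, 2021.
- B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics* 264, 2006.
- M. W. Davis, J. Dymara, T. Januszkiewicz and B. Okun. Weighted $L^2$-cohomology of Coxeter groups. *Geometry & Topology* 11, 2007.
- K. Dykema. Free products of hyperfinite von Neumann algebras and free dimension. *Duke Mathematical Journal* 69, 1993.
- T. Hayase and R. Karakida. The spectrum of Fisher information of deep networks achieving dynamical isometry. *AISTATS*, 2021. arXiv:2006.07814.
- A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.
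- J. Pennington, S. Schoenholz and S. Ganguli. The emergence of spectral universality in deep networks. *AISTATS*, 2018.
- S. Raum and A. Skalski. Factorial multiparameter Hecke von Neumann algebras and representations of groups acting on right-angled buildings. arXiv:2008.00919, 2020.
- A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
- D. Voiculescu, K. Dykema and A. Nica. *Free Random Variables*. American Mathematical Society, 1992.

## A Freeness in the Wide Limit

We check that $a_\ell$ is free from $d_\ell$. Write $u=u_\ell$, and let $\mathcal B$ be the unital $*$-algebra generated by $u_1,\dots,u_{\ell-1}$ and all the $d_k$. By Assumption 3.1, (F2) and (F3), the algebra generated by $u,u^*$ is free from $\mathcal B$, and $\tau(u)=\tau(u^*)=0$.

The centered elements of $u\mathcal Bu^*$ are the elements $uxu^*$ with $x\in\mathcal B$ centered. An alternating product of centered elements of $u\mathcal Bu^*$ and $\mathcal B$ thus has the form

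$$
\cdots(ux_1u^*)\,y_1\,(ux_2u^*)\,y_2\cdots
$$

with all $x_j,y_j\in\mathcal B$ centered. This product also alternates between the centered elements $u,u^*$ and centered elements of $\mathcal B$, so its trace vanishes. Hence $u\mathcal Bu^*$ is free from $\mathcal B$. The first algebra contains $a_\ell$ by (3), and the second contains $d_\ell$. ∎

## B Proof for Layer-Dependent Parameters

We prove Proposition 4.4. The coefficients of the squared norms in (6) are now non-negative numbers with sum $\lambda_L$, so $0\le A_L\le\lambda_L$. The last coefficient, $q_0c_1\cdots c_n$, is positive, and the norms form a non-increasing sequence. Thus $A_L\xi=\lambda_L\xi$ again forces all the norms to be equal. As in Steps 1 and 2, $\ker(\lambda_L-A_L)$ consists of the square-summable multiples of the function

$$
\eta(i_1\cdots i_k)=\prod_{j=1}^k\sqrt{\frac{1-\alpha_{i_j}}{\alpha_{i_j}}},\qquad \eta(\varnothing)=1.
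$$

If $\eta\notin\ell^2(\mathcal W)$, then $\mu_L(\{\lambda_L\})=0$. If $\eta\in\ell^2(\mathcal W)$, then Step 3 gives $\mu_L(\{\lambda_L\})=\|\eta\|^{-2}=1-s$, and in particular $s<1$.

It remains to show that $s<1$ implies $\eta\in\ell^2(\mathcal W)$. Let $Z_k=\sum_{|w|\le k}\eta(w)^2$. On each $i$-pair,

$$
\eta(iw)^2=(1-\alpha_i)\left(\eta(w)^2+\eta(iw)^2\right).
$$

So the words of length at most $k$ that begin with $i$ contribute at most $(1-\alpha_i)Z_k$ to $Z_k$. Summing over $i$ gives $Z_k\le1+sZ_k$, and therefore $Z_k\le(1-s)^{-1}$ for all $k$. ∎
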